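# Complex-Laplacian formation maneuvers that keep the least-squares fit: an exact graph condition for generic shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eventual location, size and heading of a leaderless complex-Laplacian formation come from a projection of its initial positions, which is oblique in general. This paper asks on which sensing graphs that projection can be made orthogonal. The shape controller then conserves the least-squares fit of the desired shape, as average consensus conserves the mean.

For a connected undirected graph with $n\ge3$ nodes and $m$ edges, we prove that this is possible for a set of shapes of positive measure if and only if every partition of the edges into $r\ge2$ classes, touching $n_1,\dots,n_r$ nodes, satisfies $\sum_k(3n_k-4)\ge3n-3$. Although the formation is planar, this is a strict form of the count for bearing rigidity in three dimensions. For $n\ge4$, with periodic weights allowed, almost every shape can be served if and only if, in addition, $2m\ge3n-2$. Constant weights suffice when the graph also has a triangle. Consequently, the least number of edges that serves almost every shape is $\lceil3n/2\rceil-1$. For generic shapes and large enough gain, these designs extend to maneuvers in which the fit follows bounded translation, rotation and scaling commands exactly.

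## 1. Introduction

A team of robots can display a planar pattern without a leader or a common compass. Lin, Wang, Han and Fu [2] achieved this with complex Laplacians on 2-rooted graphs, and Garcia de Marina [1] showed how to modify the weights so that the pattern travels, spins or contracts. The steady state in [1] contains two complex constants, $c_1$ and $c_2$. They decide where the formation is, how large it is, and which way and how fast it travels. They depend linearly on the initial positions, but the design does not choose that dependence.

In this paper, we ask when these constants can describe the copy of the shape *closest* to the initial positions. The question arises from Section 5.3 of [1], whose gain bound uses the identity $P_{\mathcal S^\perp}KLp_\perp=KLp_\perp$. This identity says that correcting a deformation does not disturb the least-squares fit. It holds for the regular polygons simulated in [1]. On which graphs can it hold for less special shapes?

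We answer with a partition inequality (Theorem 7), and then determine which graphs serve almost every shape when the weights may vary in time (Theorem 8). The inequality comes from lifting the shape to a paraboloid, where Hermitian Laplacians become dependencies among bearing constraints. The main step is to prove that every minimal dependency yields a Laplacian of the largest possible rank.

Orthogonal projection onto the constant vectors is average consensus, for which connectivity suffices [3]. For larger subspaces, design methods and necessary counting conditions appear in [4,5,6], but we know of no exact graph condition, even in dimension two. Our Hermitian Laplacians are complex versions of the stress matrices for matrix completion in [7], and Theorem 7 is a counterpart of the characterization of planar global rigidity in [8]. We borrow from Connelly, Gortler and Theran [9] the idea of finding semidefinite stresses through irreducibility. Our clusters are in the spirit of the stress-linked pairs of [10].

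Section 2 fixes the notation and Section 3 states the control problem. Section 4 studies Hermitian Laplacians. Section 5 gives the graph conditions and the maneuvers. Section 6 contains applications and comparisons, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation and graph theory

We write $\iota$ for the imaginary unit, $\mathbf 1$ for the all-one vector, $e_i$ for the coordinate vectors and $\dagger$ for the conjugate transpose. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and undirected, with $n$ nodes and $m$ edges. For $X\subseteq\mathcal V$, $\mathcal G[X]$ is the induced subgraph and $K_X$ is the complete graph on $X$. A matrix is *supported on* $X$ if it vanishes outside $X\times X$.

A matrix is *local* if its entry $(i,j)$ vanishes whenever $i\ne j$ are not neighbors. A *Laplacian* is a complex local matrix with zero row sums. We allow zero weights, and we absorb the diagonal gain $K$ of [1,2] into the Laplacian.

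**Definition.** A connected graph with $n\ge3$ is *braced* if every partition of $\mathcal E$ into $r\ge2$ nonempty classes, touching $n_1,\dots,n_r$ nodes, satisfies
$$\sum_{k=1}^r(3n_k-4)\ge3n-3.\tag{1}$$

The partition into single edges gives $2m\ge3n-3$. With $3n-4$ on its right side, (1) is the count for generic bearing rigidity in $\mathbb R^3$ [11].

### 2.2 Desired shape and least-squares fit

A *shape* is a vector $q\in\mathbb C^n$ with distinct entries; it is called $p^*$ in [1]. A property holds for *generic* shapes if it holds outside the zero set of a nonzero polynomial in $\operatorname{Re}q$ and $\operatorname{Im}q$.

Let $\mathcal S=\operatorname{span}\{\mathbf 1,q\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal S$. The *least-squares fit* of a configuration $p$ is $\Pi p$. A vector is *affine on* $X$ if it agrees on $X$ with an element of $\mathcal S$. That element is unique when $|X|\ge2$.

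## 3. Agents' dynamics and least-squares stabilization

The single-integrator agents of [1] obey
$$\dot p=(-hL+N)p.\tag{2}$$
Here $h>0$ is a gain and the Laplacian $L$ stabilizes the shape. The Laplacian $N$, written $\tilde\kappa MB^T$ in [1], produces the motion. We design $L$ first and return to $N$ in Section 5.3.

**Definition.** A *least-squares Laplacian* is a bounded, piecewise continuous Laplacian $L(t)$ such that
$$L(t)\Pi=\Pi L(t)=0\quad\text{for all }t,\tag{3}$$
and every solution of $\dot p=-L(t)p$ tends to $\Pi p(0)$.

For constant $L$, the convergence $e^{-Lt}\to\Pi$ already implies (3).

Let $\mathcal H=\mathcal H(\mathcal G)$ be the real space of local Hermitian matrices that annihilate $\mathcal S$. The Laplacians satisfying (3) form the space $\mathcal H+\iota\mathcal H$.

For $|X|\ge2$, let $\mathcal C_X$ be the space of Hermitian matrices that are supported on $X$ and annihilate $\mathcal S$. It has dimension $(|X|-2)^2$. Its members annihilate every vector affine on $X$, and it contains a positive semidefinite matrix with exactly that kernel. For three nodes, it is spanned by
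$$T=\bar\ell\,\ell^T,\qquad \ell=(q_b-q_c)e_a+(q_c-q_a)e_b+(q_a-q_b)e_c.\tag{4}$$

## 4. Hermitian Laplacian matrices

### 4.1 The lifted framework

Lift the shape to the points $\hat q_i=(q_i,|q_i|^2)\in\mathbb C\times\mathbb R=\mathbb R^3$. The space of *loads* on $X$ is
$$\Lambda_X=\Big\{F\in(\mathbb R^3)^n:\ F_i=0\ (i\notin X),\ \ \sum_iF_i=0,\ \ \sum_i\langle F_i,\hat q_i\rangle=0\Big\}.$$
For $|X|\ge2$, its dimension is $3|X|-4$. A load on a pair satisfies $F_i=-F_j\perp\hat q_i-\hat q_j$. Since $\Lambda_X\cap\Lambda_Y=\Lambda_{X\cap Y}$, counting dimensions gives
$$\Lambda_X+\Lambda_Y=\Lambda_{X\cup Y}\quad\text{if }|X\cap Y|\ge2.\tag{5}$$

For a Hermitian matrix $H$, put $\alpha=H\mathbf 1$, $\beta=Hq$ and
$$F_i(H)=\big(\iota(\beta_i-q_i\bar\alpha_i),\ \operatorname{Im}\alpha_i\big).$$

**Lemma 1.** *For $|X|\ge2$, the map $H\mapsto F(H)$ sends the Hermitian matrices supported on $X$ onto $\Lambda_X$. Its kernel is the direct sum of $\mathcal C_X$ and the real diagonal matrices supported on $X$.*

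*Proof.* We have $\sum q_i\bar\alpha_i=\mathbf 1^THq=\sum\beta_i$, and $\sum\alpha_i$ is real. Thus $\sum F_i=0$. Moreover, $\langle F_i,\hat q_i\rangle=-\operatorname{Im}(\bar q_i\beta_i)$, and these numbers sum to $-\operatorname{Im}(q^\dagger Hq)=0$.

The load vanishes exactly when $\alpha$ is real and $\beta_i=\alpha_iq_i$ for all $i$, that is, when $H-\operatorname{diag}\alpha\in\mathcal C_X$. The image therefore has dimension $|X|^2-(|X|-2)^2-|X|=3|X|-4$. ∎

Let $\Lambda(\mathcal G)=\sum_{e\in\mathcal E}\Lambda_e$. We say that $\mathcal G$ is *rigid at* $q$ if $\Lambda(\mathcal G)=\Lambda_{\mathcal V}$. Taking orthogonal complements shows that this is infinitesimal bearing rigidity [12] of the lifted framework. Lemma 1 has three consequences.

*Dimension.* We have
$$\dim\mathcal H=2m-\dim\Lambda(\mathcal G)\ge2m-3n+4,\tag{6}$$
with equality exactly when $\mathcal G$ is rigid at $q$.

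*Localization.* If $\mathcal G[X]$ is rigid, every Hermitian matrix supported on $X$ can be made local by adding an element of $\mathcal C_X$.

*Transfer.* If $\mathcal G$ is rigid at $q_0$, the linear equations defining $\mathcal H$ have their largest rank there. By Cramer's rule, each element of $\mathcal H$ at $q_0$ extends to a solution that is rational in $(\operatorname{Re}q,\operatorname{Im}q)$ and regular at $q_0$. Hence a polynomial nonvanishing condition met by elements of $\mathcal H$ at $q_0$ can be met at generic shapes.

### 4.2 Semidefinite weights

Call a graph with at least two nodes *solid* if, at some shape, it is rigid and $\mathcal H$ contains a matrix with kernel $\mathcal S$. By transfer, both properties then hold generically.

Complete graphs are solid, and adding edges preserves solidity. A solid graph with $n\ge3$ is 2-connected. Otherwise, its edges are covered by two sets of at least two nodes whose sizes sum to $n+1$, so $\dim\Lambda(\mathcal G)\le3n-5$.

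Let $\mathcal W$ be the complex space of local matrices with zero row and column sums. All cofactors of $W\in\mathcal W$ have a common value $\Delta(W)$. Put $\mathcal Z=\{W\in\mathcal W:\Delta(W)=0\}$. For $W\in\mathcal Z$ of rank $n-2$, define
$$\mathcal L(W)=\{A\in\mathcal W:\ A\ker W=0,\ A^T\ker W^T=0\}.$$
Let $\mathcal Z_0$ be the Zariski open set of such $W$ for which $\dim\mathcal L(W)$ is least and $\ker W$ contains a shape.

**Lemma 2.** *Let $\mathcal G$ be solid, with $n\ge3$. Then $\mathcal Z$ is irreducible, $\mathcal Z_0$ is nonempty, and the positive semidefinite matrices are Zariski dense in $\mathcal Z$. The graph is rigid at the shapes in the kernel of any Hermitian $W\in\mathcal Z_0$. In particular, on a nonempty open set of shapes, $\mathcal G$ is rigid and has a positive semidefinite Laplacian with kernel $\mathcal S$.*

*Proof.* On symmetric matrices, $\Delta$ is the spanning-tree polynomial of $\mathcal G$. This polynomial is affine in each weight, so a factorization would split the cycle matroid into a direct sum. That is impossible for a 2-connected graph. A factorization of the homogeneous polynomial $\Delta$ would restrict to such a factorization, so $\mathcal Z$ is irreducible. Solidity provides a matrix of rank $n-2$ whose kernel contains a shape, and hence $\mathcal Z_0\ne\emptyset$.

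The Hermitian elements form a real form of $\mathcal W$. Those that are positive definite on $\mathbf 1^\perp$ form a proper open convex cone, which contains the ordinary graph Laplacian. The boundary of this cone is semialgebraic, has real dimension $\dim_{\mathbb C}\mathcal W-1$, and consists of semidefinite elements of $\mathcal Z$. It is therefore Zariski dense in $\mathcal Z$.

For Hermitian $W$ with kernel $\mathcal S$, we have $\mathcal L(W)=\mathcal H+\iota\mathcal H$. By solidity, the least dimension of $\mathcal L(W)$ is at most $2m-3n+4$. Thus (6) holds with equality at the Hermitian points of $\mathcal Z_0$.

Finally, extend a semidefinite point of $\mathcal Z_0$ to nearby shapes by transfer. It stays positive definite on $\mathcal S^\perp$. ∎

### 4.3 Clusters

**Lemma 3.** *Suppose that $H$ has the largest rank in $H+\mathcal U$, where $H$ is Hermitian and $\mathcal U$ is a real space of Hermitian matrices. Then $\ker H\subseteq\ker C$ for every positive semidefinite $C\in\mathcal U$.*

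*Proof.* Let $f\in\ker H$ be a unit vector. The compression of $H+tC$ to $\operatorname{range}H\oplus\mathbb Cf$ has determinant
$$t\,(f^\dagger Cf)\det(H|_{\operatorname{range}H})+O(t^2).$$
This determinant vanishes by maximality. Hence $f^\dagger Cf=0$, and so $Cf=0$. ∎

Call a set $X$ *solid* if $\mathcal G[X]$ is solid.

**Lemma 4.** *(a) If $X$ is solid and $\mathcal G\cup K_X$ is solid, then $\mathcal G$ is solid. (b) Two solid sets that share at least two nodes have a solid union.*

*Proof.* (a) We may assume $|X|\ge3$. Choose a generic shape whose restriction to $X$ lies in the open set of Lemma 2. Rigidity of $\mathcal G[X]$ gives $\Lambda(\mathcal G)=\Lambda(\mathcal G\cup K_X)=\Lambda_{\mathcal V}$. Localization gives $\mathcal H(\mathcal G\cup K_X)=\mathcal H(\mathcal G)+\mathcal C_X$.

For a generic pair $(H,C)\in\mathcal H(\mathcal G)\times\mathcal C_X$, the matrix $H$ has the largest rank in $\mathcal H(\mathcal G)$, and $\ker(H+C)=\mathcal S$. By Lemmas 2 and 3, every $f\in\ker H$ is affine on $X$. Then $Cf=0$, so $f\in\mathcal S$.

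(b) Call the sets $X$ and $Y$. The graph $K_X\cup K_Y$ is rigid by (5). The sum of semidefinite matrices of largest rank in $\mathcal C_X$ and $\mathcal C_Y$ shows that it is solid. Thus $\mathcal G[X\cup Y]\cup K_X\cup K_Y$ is solid, and we apply (a) twice. ∎

The maximal solid sets are the *clusters*. Two clusters share at most one node, and each edge lies in exactly one cluster. A family of sets $X_k$ is *independent* if the sum of the spaces $\Lambda_{X_k}$ is direct at generic shapes.

**Proposition 5.** *The clusters of every graph are independent.*

*Proof.* We use induction on $n$; the case $n=2$ is trivial. Suppose that the clusters are dependent. Among the dependent families $X_1,\dots,X_r$ of subsets of distinct clusters, with $|X_k|\ge2$, choose one that minimizes $\sum|X_k|$. Let $U=\bigcup X_k$ and $\Gamma=\bigcup K_{X_k}$. We will prove that $\Gamma$ is solid, and then merge the clusters involved.

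*Step 1: a reducible node.* Fix a generic shape. A *relation* is a tuple of loads $F^k\in\Lambda_{X_k}$ with zero sum. By minimality, a nonzero relation has $F^k_i\ne0$ whenever $i\in X_k$. Hence every $i\in U$ lies in $d_i\ge2$ of the sets. Also, a relation is determined by one vector $F^k_i$, so the relations form a space of dimension at most three. That dimension is at least $\sum(3|X_k|-4)-(3|U|-4)$. Therefore
$$\sum_k\sum_{i\in X_k}\Big(3-\frac4{|X_k|}-\frac3{d_i}\Big)\le-1.$$

A summand is negative only when $|X_k|=d_i=2$. After relabeling, $X_1=\{a,b\}$, and the only other set containing $b$ is $X_2$. We have $a\notin X_2$, because distinct clusters share at most one node. Put
$$Y=X_2\cup\{a\},\qquad Y'=Y\setminus\{b\},\qquad \Gamma'=K_{Y'}\cup\bigcup_{k\ge3}K_{X_k}.$$

*Step 2: the graph $\Gamma'$ on $U\setminus\{b\}$ is solid.* Take a nonzero relation. The load $F^1+F^2$ vanishes at $b$, so it belongs to $\Lambda_{Y'}$. Each of $Y',X_3,\dots,X_r$ lies in one cluster of $\Gamma'$. Group the loads $F^1+F^2,F^3,\dots,F^r$ accordingly. By induction, each group sums to zero. The group containing $F^1+F^2$ thus gives a nonzero relation, and by minimality it involves every $X_k$. So $\Gamma'$ is a single cluster.

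*Step 3: placing $b$.* Fix generic positions on $U\setminus\{b\}$ and define
$$\mathcal R=\Lambda_{Y'}\cap\sum_{k\ge3}\Lambda_{X_k},\qquad \Omega=\{F_a:F\in\mathcal R\}\subseteq\mathbb R^3.$$
These spaces do not depend on $q_b$. For generic $q_b$, the space $\Omega$ contains the nonzero vector $F^1_a$, which is orthogonal to $\hat q_b-\hat q_a$. Since the paraboloid lies in no plane, $\dim\Omega\ge2$.

Consider the pairs $(H_0,J)$ such that $H_0$ is a sum of Hermitian matrices supported on $X_3,\dots,X_r$, the matrix $J$ is Hermitian and supported on $Y'$, and $H'=H_0+J\in\mathcal H(\Gamma')$. They form a vector space. The map $(H_0,J)\mapsto H'$ is onto $\mathcal H(\Gamma')$. The map $(H_0,J)\mapsto\phi=F_a(J)$ is onto $\Omega$, by Lemma 1 and an adjustment of the diagonals. For a generic pair, therefore, $\ker H'$ consists of affine vectors, and $\phi$ is not a multiple of the normal to the paraboloid at $\hat q_a$. Fix such a pair.

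The plane through $\hat q_a$ orthogonal to $\phi$ cuts the paraboloid in a curve. The set $\hat q_a+\Omega^\perp$ is at most a line, so it meets the paraboloid in at most two points. We can thus choose $q_b$, distinct from the other positions, with
$$\phi\perp\hat q_b-\hat q_a,\qquad \Omega+(\hat q_b-\hat q_a)^\perp=\mathbb R^3.\tag{7}$$

*Step 4: $\Gamma$ is rigid at this shape.* The space $\Lambda(\Gamma)$ contains the subspaces $\mathcal R$, $\Lambda_{X_1}$ and $\Lambda_{X_2}$ of $\Lambda_Y$. On $\Lambda_Y$, the map $F\mapsto F_a$ has kernel $\Lambda_{X_2}$. By (7), it sends $\mathcal R+\Lambda_{X_1}$ onto $\mathbb R^3$. Hence $\Lambda(\Gamma)$ contains $\Lambda_Y$, and therefore also $\Lambda(\Gamma')=\Lambda_{U\setminus\{b\}}$. Now (5) gives $\Lambda(\Gamma)=\Lambda_U$.

*Step 5: $\Gamma$ is solid.* By (7) and Lemma 1, some Hermitian $H_1$ supported on $\{a,b\}$ has $F_a(H_1)=\phi$. Its off-diagonal entries are nonzero, because $\phi\ne0$. The load $F(J-H_1)$ vanishes at $a$, so it equals $F(H_2)$ for a Hermitian $H_2$ supported on $X_2$. After adjusting the diagonals of $H_1$ and $H_2$, we have $C=H_1+H_2-J\in\mathcal C_Y$. Thus
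$$H=H_0+H_1+H_2=H'+C\in\mathcal H(\Gamma).$$
We may add any element of $\mathcal C_{X_2}$ to both $H_2$ and $C$. Choose it to maximize the rank of $H$.

Let $f\in\ker H$. By Lemma 3, $f$ is affine on $X_2$. Row $b$ of $H$ is supported on $Y$, annihilates affine vectors, and has a nonzero entry at $a$. So $f$ is affine on $Y$. It follows that $Cf=0$, and then $H'f=0$, so $f$ is affine on $U\setminus\{b\}$. These two sets overlap in $Y'$, which has at least two nodes. Hence $f$ is affine on $U$.

*Step 6: merging.* Complete the $r\ge2$ clusters containing $X_1,\dots,X_r$ to cliques. In the resulting graph, $U$ is solid and shares at least two nodes with each of them. Their union is solid by Lemma 4(b). By Lemma 4(a), applied once for each clique, this union was already solid in $\mathcal G$. This contradicts the maximality of the clusters. ∎

**Lemma 6.** *Let $X_1,\dots,X_r$, with $r\ge2$ and $|X_k|\ge2$, be an independent family that covers all nodes and edges. Then, at a generic shape, some $f\notin\mathcal S$ is annihilated by all of $\mathcal H$.*

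*Proof.* Write $H\in\mathcal H$ as a sum of Hermitian matrices $H_k$ supported on the sets $X_k$. Independence gives $F(H_k)=0$. By Lemma 1, $H$ lies in $\sum\mathcal C_{X_k}$ up to a diagonal matrix, which vanishes because $H\mathbf 1=0$.

So $H$ annihilates all vectors that are affine on every $X_k$. Independence also gives $\sum(3|X_k|-4)\le3n-4$. These vectors therefore form a space of dimension at least
$$n-\sum_k(|X_k|-2)\ge\frac{2r+4}3>2.\qquad∎$$

## 5. Least-squares shape maneuvering

### 5.1 The graph condition

**Theorem 7.** *For a connected graph with $n\ge3$, the following are equivalent.*

1. *The graph is braced.*
2. *A generic shape has a Hermitian Laplacian with kernel $\mathcal S$.*
3. *Every shape in some nonempty open set has a positive semidefinite Laplacian with kernel $\mathcal S$.*
4. *The shapes that have a least-squares Laplacian do not form a null set.*

*If these statements hold, the graph is solid. If they fail, a generic shape has no least-squares Laplacian, constant or time-varying.*

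*Proof.* Suppose that $\mathcal G$ is solid. Statements 2 and 3 follow from transfer and Lemma 2, and statement 3 implies statement 4. Suppose that a partition violates (1), and let $X_k$ be the node sets of its classes. By rigidity, the spaces $\Lambda_{X_k}$ generically span $\Lambda_{\mathcal V}$. Their dimensions sum to at most $3n-4$, so the family is independent. Lemma 6 then contradicts statement 2. Hence $\mathcal G$ is braced.

Suppose now that $\mathcal G$ is not solid. It has at least two clusters, and they are independent by Proposition 5. The corresponding partition of the edges violates (1). By Lemma 6, a generic shape has a configuration $f\notin\mathcal S$ that is annihilated by every Laplacian satisfying (3). So all four statements fail. ∎

### 5.2 Almost every shape

**Theorem 8.** *Let $\mathcal G$ be braced, with $n\ge4$.*

*(a) If $\mathcal G$ has a triangle, with matrix $T$ as in (4), then $L=T+\iota H$ is a constant least-squares Laplacian for generic $q$ and generic $H\in\mathcal H$.*

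*(b) If $2m\ge3n-2$, a generic shape has a periodic, piecewise constant least-squares Laplacian.*

*(c) If $2m=3n-3$, the shapes in some nonempty open set have no least-squares Laplacian.*

*Proof.* We first construct test points in $\mathcal Z$. Since $\mathcal G$ is 2-connected, we can label its nodes so that each of $2,\dots,n-1$ has a neighbor with a smaller label. In case (a), we let the triangle be $\{1,2,n\}$. For $k=1,\dots,n-2$, join $k+1$ to such a neighbor with a symmetric weight $w_k$. Let $W(w)$ be the Laplacian of this tree, with node $n$ isolated.

If all $w_k\ne0$, the kernel of $W(w)$ is $\operatorname{span}\{\mathbf 1,e_n\}$. Moreover, $W(w)$ is a smooth point of $\mathcal Z$, because the derivative of $\Delta$ with respect to a symmetric weight at node $n$ is $\prod w_k$.

Let $W_*$ correspond to weights $w_1\gg w_2\gg\dots\gg w_{n-2}>0$. Its nonzero eigenvalues are simple, and their eigenvectors can be made arbitrarily close to
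$$g_k=e_{k+1}-\tfrac1k(e_1+\dots+e_k),\qquad k=1,\dots,n-2.$$
Indeed, switching on a small $w_k$ barely moves the earlier eigenpairs and creates one small eigenvalue. The new eigenvector is supported on $\{1,\dots,k+1\}$ and is orthogonal to $\mathbf 1$ and to the earlier ones.

**(a)** For $W\in\mathcal Z$ of rank $n-2$, write $\ker W=\operatorname{span}\{\mathbf 1,q\}$, allowing repeated entries in $q$. Formula (4) determines $\ell$ up to a factor. Consider the Zariski open condition
$$\ell^T,\ \ell^TW,\ \dots,\ \ell^TW^{n-3}\quad\text{are linearly independent.}\tag{8}$$

At $W_*$ we have $\ell=e_2-e_1$. Let $f$ be the eigenvector near $g_k$, with eigenvalue $\lambda$. Delete the tree edge $12$, and sum $W_*f=\lambda f$ over the side that does not contain $k+1$. This gives $\pm w_1(f_1-f_2)=\lambda\sum f_i$. The same sum for $g_k$ is negative, so $\ell^Tf\ne0$. The eigenvalues are distinct, and hence (8) holds at $W_*$.

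By Lemma 2 and transfer, (8) holds for generic $q$ and generic $W=H\in\mathcal H$. Suppose that $f\in\mathcal S^\perp$ and $(T+\iota H)f=\lambda f$ with $\operatorname{Re}\lambda\le0$. Since $\operatorname{Re}\lambda\,\|f\|^2=|\ell^Tf|^2$, we get $\ell^Tf=0$. Then $Hf$ is a multiple of $f$, so all the rows in (8) annihilate $f$. Their common kernel is $\mathcal S$, whence $f=0$. Thus $-L$ is Hurwitz on $\mathcal S^\perp$.

**(b)** By (a), we may assume that there is no triangle. We will show that $\mathcal H$ generically acts irreducibly on $\mathcal S^\perp$.

First, loops of complex weights $w$ produce every permutation of the nonzero eigenvalues of $W(w)$. To see this, let $\chi_k(z)$ be the characteristic polynomial of the tree on $\{1,\dots,k+1\}$, divided by $z$. It is homogeneous in $(z,w)$, monic in $z$, affine in each weight, and not divisible by $z$. A factorization would therefore split the weights into two nonempty classes. Keep two adjacent edges from different classes, with weights $x$ and $y$, and set the other weights to zero. Then
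$$\chi_k=z^{k-2}\big(z^2-2(x+y)z+3xy\big).$$
The quadratic factor is irreducible and involves both weights, a contradiction. So the monodromy group of $\chi_k$ is transitive. At $w_k=0$ we have $\chi_k=z\chi_{k-1}$, whose roots are generically simple. By induction the group contains $S_{k-1}$, and so it is $S_k$.

Let $\mathcal Z_1$ be the set of smooth points of $\mathcal Z$ with $n-2$ distinct nonzero eigenvalues. It is connected by Lemma 2. By the preceding paragraph, the triples $(W,\lambda,\mu)$, with $W\in\mathcal Z_1$ and $\lambda\ne\mu$ nonzero eigenvalues, form a connected smooth variety. This variety is therefore irreducible. Write $\Pi_\lambda$ for the spectral projectors. Over $\mathcal Z_0\cap\mathcal Z_1$, consider the Zariski closed condition
$$\Pi_\lambda\mathcal L(W)\Pi_\mu=0.\tag{9}$$

Suppose that (9) holds identically. Then $\mathcal L(W)$, of dimension $2m-3n+4\ge2$, lies in the span of the $\Pi_\lambda$ with $\lambda\ne0$. By continuity, this span meets $\mathcal W$ in dimension at least two throughout $\mathcal Z_1$. Taking a limit of points $W_*$, the same holds for the span of the matrices $g_kg_k^T$.

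However, in any combination of these matrices, the entry $(i,j)$ with $i<j$ depends only on $j$. Each $j\ge3$ is nonadjacent to node $1$ or node $2$, since there is no triangle. A local combination is thus a multiple of $g_1g_1^T$, a contradiction.

By Lemma 2, there is therefore a semidefinite $W\in\mathcal Z_0\cap\mathcal Z_1$ at which (9) fails for all $\lambda\ne\mu$. The $\Pi_\lambda$ are polynomials in $W$, so $\mathcal H+\iota\mathcal H$ generates the algebra of all operators on $\mathcal S^\perp$. It also contains a matrix with nonzero trace, namely $W$. Both properties transfer to generic shapes.

At such a shape, let $\mathfrak g$ be the complex Lie algebra generated by $\mathcal H$ on $\mathcal S^\perp$. An irreducible complex matrix Lie algebra is the sum of its derived algebra and a center consisting of scalars [13, §19.1]. Since $\mathfrak g$ is not traceless, it contains the identity. Every element of a connected Lie group is a finite product of exponentials of real multiples of any generators of its Lie algebra [14]. Hence there are $A_1,\dots,A_j\in\mathcal H+\iota\mathcal H$ with
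$$e^{-A_j}\cdots e^{-A_1}=\tfrac12I\quad\text{on }\mathcal S^\perp.$$
Applying $A_1,\dots,A_j$ cyclically, each for one time unit, proves (b).

**(c)** At a generic shape, (6) and Theorem 7 give $\mathcal H=\mathbb RH$ with $\ker H=\mathcal S$. Any $L(t)$ satisfying (3) equals $g(t)H$ for a scalar function $g$. An eigenvector with eigenvalue $\lambda$ is then multiplied by $\exp(-\lambda\int_0^tg)$. Modes with eigenvalues of opposite signs cannot both decay. Rigidity and indefiniteness persist at nearby shapes, so it suffices to find one rigid shape at which $H$ is indefinite.

The average degree is below three, so some node $b$ has exactly two neighbors, $a$ and $c$. Row $b$ of $H$ is a nonzero multiple of $\ell^T$ in (4). After a real rescaling, $H=T+H'$, where row and column $b$ of $H'$ vanish. We have $H'\ne0$ because $n\ge4$. In the form
$$f^\dagger Hf=|\ell^Tf|^2+f^\dagger H'f,$$
the value $\ell^Tf$ can be set freely through $f_b$. So either $H$ is indefinite, and we are done, or $H'$ is positive semidefinite.

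In the latter case, move $q_b$ so that $\zeta=(q_b-q_a)/(q_b-q_c)$ becomes $-\zeta$. This is a birational involution, so we may assume that $\mathcal G$ is rigid at the new shape too. Since $T_{ac}=-|q_b-q_c|^2\zeta$, the new matrix $\tilde T$ satisfies $\tilde T_{ac}=-\gamma T_{ac}$ with $\gamma>0$. Then $\tilde T-\gamma H'$ is local, annihilates the new $\mathcal S$, and is indefinite. ∎

### 5.3 Motion parameters and the gain $h$

Translate $q$ so that $\mathbf 1^Tq=0$. This changes neither $\mathcal H$ nor, by (6), rigidity. As in [1], a command consists of a velocity $v\in\mathbb C$ in the frame of the formation and a rate $s\in\mathbb C$. The real part of $s$ scales the formation and its imaginary part rotates it.

**Proposition 9.** *Suppose that $\mathcal G$ is rigid at $q$ and that $L$ is a constant or periodic least-squares Laplacian. There are Laplacians $N(v,s)$, linear in $(v,s)$, with the following property. For bounded, piecewise continuous commands, the solutions of*
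$$\dot p=\big(-hL(ht)+N(v(t),s(t))\big)p$$
*have a fit $\Pi p=c_1\mathbf 1+c_2q$ that satisfies*
$$\dot c_1=vc_2,\qquad\dot c_2=sc_2\tag{10}$$
*from the initial time on. For sufficiently large $h$, the deformation $p_\perp=p-\Pi p$ decays exponentially. If $L$ is constant and positive semidefinite, and the command is a pure rotation about the centroid, every $h>0$ suffices.*

*Proof.* By localization, there is a real-linear map that sends each Hermitian $Q$ to a local matrix in $Q+\mathcal C_{\mathcal V}$. Extend it complex-linearly, and let $N$ be the image of
$$Q=(v\mathbf 1+sq)\,q^\dagger/\|q\|^2.$$
Then $N\Pi=\Pi N=Q$. In particular, $N\mathbf 1=0$ and $Nq=v\mathbf 1+sq$. The closed loop preserves both $\mathcal S$ and $\mathcal S^\perp$, which gives (10).

Since $L$ is constant or periodic, its transition matrix on $\mathcal S^\perp$ has a bound $\gamma e^{-\lambda(t-\tau)}$ with $\lambda>0$. With $\nu=\sup_t\|N\|$, Gronwall's inequality gives
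$$\|p_\perp(t)\|\le\gamma e^{-(h\lambda-\gamma\nu)t}\|p_\perp(0)\|.$$
So $h>\gamma\nu/\lambda$ suffices. If $v=0$ and $s$ is imaginary, then $Q$ and $N$ are skew-Hermitian, and $N$ contributes nothing to the derivative of $\|p_\perp\|^2$. ∎

**Algorithm** (braced graph with a triangle, generic shape).

1. Solve the linear equations for $\mathcal H$, and draw $H$ from a distribution with a density on it.
2. Set $L=T+\iota H$. This is a least-squares Laplacian with probability one.
3. Solve the linear equations $N\Pi=\Pi N=Q$ for a local matrix $N$.
4. Choose $h>\gamma\nu/\lambda$ and run (2).

The weights are computed offline. As in [1], each agent then needs only the relative positions of its neighbors in its own frame.

## 6. Applications and comparisons

*Sparsest networks.* Theorems 7 and 8 determine how many links are needed.

**Corollary 10.** *For $n\ge4$, the least number of edges of a connected graph that has a least-squares Laplacian for almost every shape is $\lceil3n/2\rceil-1$. This number is attained with constant weights.*

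*Proof.* Theorems 7 and 8(c) give $2m\ge3n-2$, which is the lower bound.

For the construction, start with a braced graph and a generic $H\in\mathcal H$. Choose an edge $ac$ on which $H_{ac}$ is generically nonzero, and replace it by two paths $abc$ and $ab'c$ through new nodes. Let $T$ and $T'$ be their matrices (4). Generically, the numbers $H_{ac},T_{ac},T'_{ac}$ are pairwise independent over $\mathbb R$. So there are nonzero reals $t,t'$ for which $H+tT+t'T'$ vanishes at $(a,c)$. Rows $b$ and $b'$ show that its kernel is $\mathcal S$, and the new graph is braced by Theorem 7. Starting from a triangle, we obtain braced graphs with $2m=3n-3$ for all odd $n\ge3$.

Joining a new node to both ends of an edge also preserves bracedness, as the matrix $H+T$ shows. Do this once to reach an even number of nodes, or twice to reach an odd number. The result has a triangle and $\lceil3n/2\rceil-1$ edges, so Theorem 8(a) applies. ∎

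*Triangle energies.* A direct way to obtain (3) is to add up the energies $|\ell^Tp|^2$ of the triangles of the graph, in the manner of element-based designs [15]. This needs at least $2n-3$ edges. Indeed, $\ell^Tf$ is the sum of $f_iq_j-f_jq_i$ around the triangle, which depends linearly on the cycle. At most $m-n+1$ such forms are independent, and $n-2$ are required. Corollary 10 saves asymptotically a quarter of these links.

*Distance-rigid graphs.* Every generically distance-rigid graph in the plane with $n\ge3$ is braced. Laman's count gives $\sum(2n_k-3)\ge2n-3$, and hence $\sum(3n_k-4)\ge3n-\frac92+\frac r2>3n-4$.

*Rings.* A ring with $n\ge4$ is 2-rooted but not braced. For a generic shape on it, no choice of weights and gains both stabilizes the shape and satisfies the identity quoted in the introduction. The regular polygons of [1] are exceptional shapes. The main convergence theorem of [1] does not use that identity. Shapes can be stabilized on much sparser graphs when their final pose is left free [16].

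*Two hubs.* On $K_{2,3}$ with hubs $a$ and $c$, the elements of $\mathcal H$ are the real combinations of the three matrices (4) that vanish at $(a,c)$. By the proof of Theorem 8(c), a generic shape has a least-squares Laplacian exactly when the three coefficients have the same sign. Equivalently, the origin lies inside the triangle formed by the three numbers $(q_b-q_a)/(q_b-q_c)$.

## 7. Conclusions

Condition (1) decides whether a complex-Laplacian shape controller can conserve the least-squares fit on a set of shapes of positive measure. With time-varying weights allowed and $n\ge4$, one further edge count decides whether it can do so for almost every shape.

We have not determined which triangle-free graphs serve almost every shape with constant weights. Our necessary conditions also concern controllers that hold the shape at rest, as in [1], and do not cover weights tuned to a single nonzero motion.

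## References

[1] H. Garcia de Marina. Distributed formation maneuver control by manipulating the complex Laplacian. arXiv:2009.07625, 2020.

[2] Z. Lin, L. Wang, Z. Han, M. Fu. Distributed formation control of multi-agent systems using complex Laplacian. *IEEE Trans. Automat. Control* 59, 2014.

[3] R. Olfati-Saber, R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Automat. Control* 49, 2004.

[4] S. Barbarossa, G. Scutari, T. Battisti. Distributed signal subspace projection algorithms with maximum convergence rate for sensor networks with topological constraints. *Proc. ICASSP*, 2009.

[5] D. Romero et al. Fast graph filters for decentralized subspace projection. arXiv:2011.07579, 2020.

[6] G. Bianchin, M. Vaquero, J. Cortés, E. Dall'Anese. $k$-dimensional agreement in multiagent systems. arXiv:2208.08999, 2022.

[7] A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* 31, 2010.

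[8] B. Jackson, T. Jordán. Connected rigidity matroids and unique realizations of graphs. *J. Combin. Theory Ser. B* 94, 2005.

[9] R. Connelly, S. J. Gortler, L. Theran. Generically globally rigid graphs have generic universally rigid frameworks. arXiv:1604.07475, 2016.

[10] D. Garamvölgyi. Stress-linked pairs of vertices and the generic stress matroid. arXiv:2308.16851, 2023.

[11] W. Whiteley. Some matroids from discrete applied geometry. *Contemp. Math.* 197, 1996.

[12] S. Zhao, D. Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. *IEEE Trans. Automat. Control* 61, 2016.

[13] J. E. Humphreys. *Introduction to Lie Algebras and Representation Theory*. Springer, 1972.

[14] V. Jurdjevic, H. J. Sussmann. Control systems on Lie groups. *J. Differential Equations* 12, 1972.

[15] K. Cao, L. Xie. Element-based formation control: a unified perspective from continuum mechanics. arXiv:2604.04027, 2026.

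[16] J. Zhao, Y. Wu, H. Garcia de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595, 2026.
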